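# An exact solution of the $\Delta_{(i)}/G/1$ queue, with truncation bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A single server is visited once by each of $N$ customers. The arrival times are i.i.d. with an arbitrary bounded density $f$, and the service times are i.i.d. and positive with finite mean. We give exact formulas for the law of the number of customers in the first busy period, and for the laws of the queue length and the workload at any time. Each formula is a finite series, and our main results bound its truncation error.

For nonincreasing $f$, the partial sums bound the busy-period probabilities alternately from above and below. The total error after $k$ terms is at most $e^2\sqrt N(\log(N+1))^k/k!$, whatever the service law and the load.

Suppose instead that the peak load is bounded, that $f$ or $\log f$ is piecewise polynomial with bounded degree and number of pieces, and that the service time has a finite third moment and a density that is $O((1+v)^{-3})$. Then the $k$-th term of each series is at most $C^{k+1}/\sqrt{k!}$, with $C$ independent of $N$ and of time. A fixed number of terms therefore gives a prescribed absolute accuracy for every $N$, through underload, critical load and overload.

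## 1 Introduction

A queue that serves a finite pool of customers has no useful steady state, so its performance must be described as a function of time. Two kinds of description are available. Limit theorems cover general models, but they require a large pool and take different forms in underload, critical load and overload. Exact formulas hold for every pool size, but they are known for special arrival patterns and may become useless as the pool grows. This paper gives one description with the advantages of both: an exact formula for the general model which, under regularity conditions, can be truncated after a number of terms that does not depend on the size of the pool.

The model is the $\Delta_{(i)}/G/1$ queue, in which $N$ customers choose their arrival times independently from a common distribution. Its fluid and diffusion limits were obtained by Louchard [13] and by Honnappa, Jain and Ward [11]. Its critical behaviour was studied by Bet, van der Hofstad and van Leeuwaarden [3].

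On the exact side, Bet, Selen and Zocca [4] treated exponential arrival and service times. They wrote the law of the number of customers in the first busy period as an alternating sum over a class of Dyck paths, which they call feasible allocations. The terms of that sum can be exponentially large. At critical load, one term in the probability of $n=N/2$ equals $(2/3)^n\binom{N-1}{n-1}$. Later work gave transforms for general service times, when the arrival times are exponential [15] or the interarrival times are exponential with state-dependent rates [6]. Hayashi, Inoue and Takine [10] gave a numerical method for piecewise constant densities and Markovian service.

We allow a general arrival density and a general service law at the same time. Our busy-period formula runs over the same feasible allocations as that of [4], but with different weights. Every excursion of the allocation after the first carries a factor that vanishes where the arrival density is constant. A companion formula gives the joint law of the numbers of arrivals and departures at time $t$. In the exponential case it solves the Kolmogorov equations that were left unsolved in [4].

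The main work is to show that allocations with many excursions are negligible. For nonincreasing densities we prove an explicit bound for the busy period that holds for every service law with finite mean. For regular densities, bounded load and service laws satisfying a density and third-moment condition, we prove a bound that is independent of $N$. The same argument gives a convergent expansion of the idle probability of the $M_t/G/1$ queue around the stationary formula. This can be compared with the uniform acceleration results for Markovian queues [14, 16], which are asymptotic and treat each loading regime separately.

Several ingredients are classical. The decomposition at an idle instant in Section 3 goes back to Reich [18] and Beneš [2]. The identity for the busy period is of Abel–Gontcharoff type and is familiar from epidemic models [1, 12]. Subtracting a tangent term from the kernel of a first-passage equation is an idea from the theory of Brownian motion; see Ferebee [9]. The closest precedent is the series of Durbin and Williams [8] for Brownian first passage, which comes with truncation bounds for concave and for convex boundaries. Our formulas are analogues of that series for a finite pool with general jumps. To our knowledge, the distribution-free bound and the uniformity in $N$ have no earlier counterpart.

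Section 2 defines the model and states the results. Section 3 derives the formulas. Section 4 treats nonincreasing densities, and Section 5 treats general arrival profiles.

## 2 Model description, feasible allocations and main results

The $N$ arrival times are i.i.d. with a bounded density $f$ that vanishes on $(-\infty,0)$. We write $F$ for the distribution function and put $F(s,t)=F(t)-F(s)$. The system starts empty and serves in order of arrival. The service times $V_1,V_2,\dots$ are positive and i.i.d. with law $G$, and are independent of the arrival times. We choose the unit of time so that $\mathbb E V_1=1$, and set
$$U_n=V_1+\dots+V_n,\qquad \rho(t)=Nf(t).$$
Thus $\rho(t)$ is the load at time $t$. All statements are non-asymptotic, so $f$ may depend on $N$. We write $\mathrm{Poi}(n;a)=e^{-a}a^n/n!$, which is zero for $n<0$.

Let $S$ be the number of customers served in the first busy period. Let $A(t)$ be the number of arrivals by time $t$, and $D_i$ the time of the $i$-th departure. The number in system $Z(t)$ and the workload $W(t)$ satisfy
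$$\mathbb P(Z(t)>q)=\sum_{i\ge1}\mathbb P(A(t)=i+q,\ D_i>t),\qquad \mathbb P(W(t)>x)=\sum_{i\ge1}\mathbb P(A(t)=i,\ D_i>t+x).\tag{2.1}$$

For $s<t$, the gap between $F$ and its tangent at $t$ is
$$\kappa(s,t)=(t-s)f(t)-F(s,t).$$
For $n,m\ge1$ define the weights
$$K_n(s,t)=\frac{\kappa(s,t)F(s,t)^{n-1}}{n!},\qquad H_n(s,t)=\frac{F(s,t)^{n-1}-(n-1)\kappa(s,t)F(s,t)^{n-2}}{n!},$$
$$B_m(t)=\frac{F(t)^m}{m!}-f(t)\frac{F(t)^{m-1}}{(m-1)!},$$
with $H_1=B_0=1$. Where $f$ is constant, $K_n$ vanishes and $H_n$ is the weight $F(s,t)^{n-1}/n!$ of the ballot theorem [19].

A feasible allocation of order $n$ is a Dyck path that returns to the diagonal whenever it moves to the right [4]. Listing the lengths of its excursions identifies it with a composition $n=n_0+\dots+n_k$ into positive parts. In the sums below, all $n_l\ge1$ and $m\ge0$.

**Theorem 2.1.** *(a) For $1\le n\le N$ we have $\mathbb P(S=n)=\sum_{k=0}^{n-1}P_k(n)$, where*
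$$P_k(n)=\frac{N!}{(N-n)!}\sum_{n_0+\dots+n_k=n}\int_0^\infty f(\alpha)\,\mathbb E\Big[H_{n_0}(\alpha,t_0)\prod_{l=1}^kK_{n_l}(t_{l-1},t_l)\,(1-F(t_k))^{N-n}\Big]d\alpha\tag{2.2}$$
*and $t_l=\alpha+U_{n_0+\dots+n_l}$.*

*(b) For $t>0$, $x\ge0$ and $1\le i\le j\le N$ we have $\mathbb P(A(t)=j,\ D_i>t+x)=\sum_{k=0}^{i-1}Q_k(i,j)$, where*
$$Q_k(i,j)=\frac{N!\,(1-F(t))^{N-j}}{(N-j)!}\sum_{m+n_1+\dots+n_{k+1}=i}\mathbb E\Big[B_m(t_0)\prod_{l=1}^kK_{n_l}(t_{l-1},t_l)\frac{F(t_k,t)^{n_{k+1}+j-i}}{(n_{k+1}+j-i)!};\ t_k<t\Big]\tag{2.3}$$
*and $t_l=t+x-U_{n_{l+1}+\dots+n_{k+1}}$.*

We call $k$ the *order* of a term, and we call each pair $(t_{l-1},t_l)$ a *link*. For exponential arrival times, $f(t)=\lambda e^{-\lambda t}$, the expectation in (2.2) factorizes. With $m_l=N-n_0-\dots-n_l$,
$$P_k(n)=\frac{(N-1)!}{(N-n)!}\sum_{n_0+\dots+n_k=n}\mathbb E\big[H_{n_0}(0,U_{n_0})e^{-\lambda m_0U_{n_0}}\big]\prod_{l=1}^k\mathbb E\big[K_{n_l}(0,U_{n_l})e^{-\lambda m_lU_{n_l}}\big].$$

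Our first bound covers this case and every other nonincreasing density. It places no further condition on the service law or the load.

**Theorem 2.2.** *Suppose that $f$ is nonincreasing on $[0,\infty)$, and let $r_k(n)=\mathbb P(S=n)-\sum_{l<k}P_l(n)$. Then $(-1)^kr_k(n)\ge0$ for all $k$ and $n$, and*
$$\sum_{n=1}^N|r_k(n)|\le e^2\sqrt N\ \frac{(\log(N+1))^k}{k!}.$$

For example, with a million customers the allocations with at most 60 excursions give the whole law of $S$ with total error below $10^{-9}$.

The second bound covers both formulas and allows several peaks. Put $b(t)=\rho(t)-1$, fix $R\ge2$, and consider the following conditions.

**(A1)** We have $\rho\le R$ and $\mathbb E V_1^3\le R$, and $G$ has a density $g$ with $(1+v)^3g(v)\le R$.

**(A2)** The half-line $[0,\infty)$ is a union of at most $R$ intervals, on each of which $f$ is monotone.

**(A3)** Up to finitely many points, $[0,\infty)$ is a disjoint union of at most $R$ open intervals, called *pieces*. Each piece $I$ has a distinguished finite endpoint, its *anchor*, and $d(t)$ denotes the distance from $t\in I$ to the anchor. On each piece $b$ is continuously differentiable, and
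$$|b'(t)|\le R\,\frac{|b(t)|}{d(t)},\qquad |b(s)|\le R\,|b(t)|\quad\text{whenever } d(s)\le d(t).$$

Condition (A3) is unchanged when the load profile is stretched in time. It holds whenever $f$ or $\log f$ is piecewise polynomial, with $R$ depending only on the degree, the number of polynomial pieces and the peak load (Lemma 5.3). This includes exponential, uniform, truncated normal and spline densities. The load may cross the value 1, touch it, or equal it on an interval.

**Theorem 2.3.** *Let*
$$\mathcal T_k=\sum_n|P_k(n)|+\sup_{t>0,\ x\ge0,\ q\ge0}\ \sum_i|Q_k(i,i+q)|.$$
*There is a constant $C$, depending only on $R$, such that the following hold for all $N\ge1$ and $k\ge0$.*

*(i) Under (A1) and (A2), $\ \mathcal T_k\le(N+1)^C\,(C\log(N+1))^k/k!$.*

*(ii) Under (A1) and (A3), $\ \mathcal T_k\le C^{k+1}/\sqrt{k!}$.*

By (2.1), part (ii) shows that $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ orders give accuracy $\varepsilon$, for all $N$ and $t$ at once. The accuracy is in total variation for $S$, and in Kolmogorov distance for $Z(t)$ and $W(t)$. We do not compute $C$. The theorem bounds the number of orders needed, not the cost of evaluating each one.

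**Corollary 2.4.** *Consider an initially empty $M_t/G/1$ queue with integrable arrival rate $\rho$, extended by zero to negative times, and assume (A1) and (A3). Let $\bar\rho(s,t)$ be the mean of $\rho$ on $[s,t]$, let $g_n$ be the density of $U_n$, and put*
$$J(s,t)=\big(\rho(t)-\bar\rho(s,t)\big)\sum_{n\ge1}\frac{t-s}{n}\,\mathrm{Poi}\big(n-1;(t-s)\bar\rho(s,t)\big)\,g_n(t-s).$$
*Then $\mathbb P(W(t)=0)=\sum_{k\ge0}p_k(t)$, where*
$$p_0(t)=1-\rho(t),\qquad p_k(t)=\int_{-\infty}^tp_{k-1}(s)J(s,t)\,ds.$$
*Moreover $\sup_t|p_k(t)|\le C^{k+1}/\sqrt{k!}$, with $C$ depending only on $R$.*

## 3 The first busy period and the state at a fixed time

Both parts of Theorem 2.1 are proved in the same way. We write one identity for two consecutive numbers of customers, and subtract a size-biased copy of one from the other.

### 3.1 Developing a recursion for the busy period

Fix the first arrival time $\alpha$. Let $\eta_1=1$ and
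$$\eta_n=\int f(\tau_1)\cdots f(\tau_{n-1})\,\mathbf 1\{\alpha<\tau_1<\dots<\tau_{n-1},\ \tau_l\le\alpha+U_l\text{ for all }l\}\,d\tau.$$
This is a function of $V_1,\dots,V_{n-1}$. Choosing in order the $n$ customers of the busy period gives
$$\mathbb P(S=n)=\frac{N!}{(N-n)!}\int f(\alpha)\,\mathbb E\big[\eta_n\,(1-F(\alpha+U_n))^{N-n}\big]d\alpha.\tag{3.1}$$

Let $t\ge\alpha+U_m$. Classify the sequences $\alpha<\tau_1<\dots<\tau_{m-1}\le t$ by the first index $j$ with $\tau_j>\alpha+U_j$, taking $j=m$ if there is none. This gives
$$\frac{F(\alpha,t)^{m-1}}{(m-1)!}=\sum_{j=1}^m\eta_j\,\frac{F(\alpha+U_j,t)^{m-j}}{(m-j)!}.\tag{3.2}$$

*Proof of Theorem 2.1(a).* Let $n\ge2$ and $t=\alpha+U_n$. From (3.2) with $m=n$, subtract $V_nf(t)$ times (3.2) with $m=n-1$. By exchangeability,
$$\mathbb E[V_n\mid V_1,\dots,V_j,U_n]=\frac{U_n-U_j}{n-j},\qquad 0\le j<n.$$
Hence, for every bounded measurable $\varphi$,
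$$\mathbb E[\eta_n\varphi(t)]=\mathbb E[H_n(\alpha,t)\varphi(t)]+\sum_{j=1}^{n-1}\mathbb E\big[\eta_jK_{n-j}(\alpha+U_j,t)\varphi(t)\big].\tag{3.3}$$
This also holds for $n=1$.

Conditioning on $V_1,\dots,V_j$ turns the $j$-th summand into $\mathbb E[\eta_j\tilde\varphi(\alpha+U_j)]$ for a bounded function $\tilde\varphi$. So (3.3) can be iterated. After $k$ iterations in (3.1),
$$r_k(n)\text{ equals the right side of (2.2) with }H_{n_0}(\alpha,t_0)\text{ replaced by }\eta_{n_0}.\tag{3.4}$$
For $k=n$ the sum is empty, which proves the claim. ∎

### 3.2 Developing a recursion for the state at time $t$

Let $\pi_0=1$. For $m\ge1$, let $m!\,\pi_m(t)$ be the probability that a pool of only $m$ customers has been completely served by time $t$.

Consider a pool of $j$ customers with ordered arrival times $T_1<\dots<T_j$. Fix $i\le j$ and a deadline $\tau$. Put $\sigma_h=\tau-(V_{h+1}+\dots+V_i)$ and $D_0=-\infty$. Since $D_h=\max(D_{h-1},T_h)+V_h$, we have $D_h\le\sigma_h$ exactly when $D_{h-1}\le\sigma_{h-1}$ and $T_h\le\sigma_{h-1}$. Thus $\{D_i>\tau\}$ is the disjoint union of the events $\{D_h\le\sigma_h<T_{h+1}\}$ for $0\le h<i$.

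The time $\sigma_h$ is independent of the arrival times and of $V_1,\dots,V_h$. Writing $n=i-h$, we obtain
$$\frac{\mathbb P(T_j\le t,\ D_i>\tau)}{j!}=\sum_{n=1}^i\mathbb E\Big[\pi_{i-n}(\tau-U_n)\frac{F(\tau-U_n,t)^{n+j-i}}{(n+j-i)!};\ \tau-U_n<t\Big].\tag{3.5}$$

*Proof of Theorem 2.1(b).* Take $i=j=m$ and $\tau=t-y$ with $y\ge0$. The left side of (3.5) is then $F(t)^m/m!-\pi_m(t-y)$, so
$$\frac{F(t)^m}{m!}=\sum_{n=0}^m\mathbb E\Big[\pi_{m-n}(t-y-U_n)\frac{F(t-y-U_n,t)^n}{n!}\Big].\tag{3.6}$$
This also holds for $m=0$. Replace $m$ by $m-1$ and integrate against $y\,G(dy)$. Since $\mathbb E[V_n\mid U_n]=U_n/n$,
$$\frac{F(t)^{m-1}}{(m-1)!}=\sum_{n=1}^m\mathbb E\Big[U_n\,\pi_{m-n}(t-U_n)\frac{F(t-U_n,t)^{n-1}}{n!}\Big].$$
Subtracting $f(t)$ times this identity from (3.6) with $y=0$ gives
$$\pi_m(t)=B_m(t)+\sum_{n=1}^m\mathbb E\big[\pi_{m-n}(t-U_n)\,K_n(t-U_n,t)\big].\tag{3.7}$$
The iteration of (3.7) terminates, because the index decreases at each step.

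In the pool of size $N$, the probability $\mathbb P(A(t)=j,\ D_i>t+x)$ is $N!\,(1-F(t))^{N-j}/(N-j)!$ times (3.5) with $\tau=t+x$. Substituting the iterated form of (3.7) gives (2.3). ∎

## 4 The truncation error for nonincreasing densities

We compare a link with the busy period of a homogeneous $M/G/1$ queue whose arrival rate is the current load. We then differentiate in that rate. This bounds the mass of a link by the increment of a monotone function whose total variation is at most $\log(N+1)$.

### 4.1 Bounding a single link

We use the following classical formula [17, 19]. In an $M/G/1$ queue with arrival rate $\theta\ge0$, a busy period started by $i\ge1$ customers consists of $n$ services and has length in $d\tau$ with probability
$$\frac in\,\mathrm{Poi}(n-i;\theta\tau)\,G^{*n}(d\tau).\tag{4.1}$$

Fix $0<z<1$. Let $\beta_\theta$ be the law of the length of a busy period started by one customer, weighted by $z^n$ when it has $n$ services. Put
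$$\gamma(\theta)=1-\beta_\theta([0,\infty))\in[1-z,1],\qquad m(\theta)=\int\tau\,\beta_\theta(d\tau)<\infty.$$

**Lemma 4.1.** *The function $\gamma$ is increasing. If $\lambda:[0,T]\to[0,\infty)$ is nonincreasing and $a(\tau)=\int_0^\tau\lambda$, then*
$$\sum_{n\ge1}z^n\int_{(0,T]}\big(a(\tau)-\tau\lambda(\tau)\big)\frac{a(\tau)^{n-1}e^{-a(\tau)}}{n!}\,G^{*n}(d\tau)\le\log\frac{\gamma(\lambda(0))}{\gamma(\lambda(T))}.\tag{4.2}$$

*Proof.* For $c\ge0$ let $\mu=\mu_{c,\theta}=\sum_{i\ge0}\mathrm{Poi}(i;c)\,\beta_\theta^{*i}$. By (4.1) and the binomial theorem,
$$\mu(d\tau)=e^{-c}\delta_0(d\tau)+\sum_{n\ge1}z^nq_n(c,\theta,\tau)\,G^{*n}(d\tau),\qquad q_n=\frac{c\,(c+\theta\tau)^{n-1}e^{-c-\theta\tau}}{n!}.$$
For bounded $c$, the derivatives $\partial_cq_n$ and $\partial_\theta q_n$ are $O(1+\tau)$, uniformly in $n$. Since $\sum nz^n<\infty$, the termwise differentiations and the uses of Fubini's theorem below are justified.

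Write $\tau\mu$ for the measure $\tau\,\mu(d\tau)$. The compound Poisson form of $\mu$ gives
$$\partial_c\mu=\mu*(\beta_\theta-\delta_0),\qquad\tau\mu=c\,\mu*(\tau\beta_\theta).$$
The explicit form gives $\partial_\theta q_n=\tau\,\partial_cq_n-\tau q_n/c$. Together these yield
$$\partial_\theta\mu=\tau\,\partial_c\mu-\mu*(\tau\beta_\theta)=(\tau\mu)*(\beta_\theta-\delta_0),\tag{4.3}$$
which also holds at $c=0$. The total masses of $\mu$ and $\tau\mu$ are $e^{-c\gamma}$ and $cm\,e^{-c\gamma}$. Taking total masses in (4.3) therefore gives
$$(\log\gamma)'(\theta)=m(\theta)>0.\tag{4.4}$$

For $\lambda(T)\le\theta\le\lambda(0)$, let $c(\theta)=\int_0^T(\lambda(v)-\theta)^+dv$, and let $u(\theta)$ be the length of $\{v:\lambda(v)\ge\theta\}$. Then $c$ is Lipschitz, $c'=-u$ almost everywhere, and $c(\lambda(0))=0$.

Put $\theta_\tau=\lambda(\min(\tau,T))$. For $\tau\le T$ we have $c(\theta_\tau)=a(\tau)-\tau\lambda(\tau)$, so the integrand in (4.2) equals
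$$q_n(c(\theta_\tau),\theta_\tau,\tau)=\int_{\theta_\tau}^{\lambda(0)}\big(u(\theta)\,\partial_cq_n-\partial_\theta q_n\big)(c(\theta),\theta,\tau)\,d\theta.$$
This expression is also nonnegative for $\tau>T$, so we may include those $\tau$ to get an upper bound. By (4.3), the left side of (4.2) is at most
$$\int_{\lambda(T)}^{\lambda(0)}\Big[\big((u(\theta)-\tau)\,\mu_{c(\theta),\theta}\big)*(\beta_\theta-\delta_0)\Big](I_\theta)\,d\theta.$$
Here $I_\theta=\{\tau>0:\theta_\tau<\theta\}$ is a half-line with left endpoint $u=u(\theta)$. The last integrand equals
$$\int(u-\tau)\big[\beta_\theta(I_\theta-\tau)-\mathbf 1\{\tau\in I_\theta\}\big]\,\mu(d\tau).$$

For $\tau<u$, the function being integrated is at most $(u-\tau)\beta_\theta([u-\tau,\infty))$, which is at most $m$ by Markov's inequality. For $\tau\ge u$ it equals $(\tau-u)\gamma\le\tau\gamma$. The integral over $\tau$ is thus at most
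$$m\,(1+c\gamma)\,e^{-c\gamma}\le m.$$
Integrating over $\theta$ and using (4.4) proves (4.2). ∎

### 4.2 Iterating the bound

*Proof of Theorem 2.2.* We have $K_n(s,t)\le0$ for $0\le s<t$, so (3.4) gives the sign of $r_k(n)$.

Take $z=N/(N+1)$. For $s\ge0$ define
$$\mathcal K(s,dt)=\sum_{n\ge1}z^nN^ne^{-NF(s,t)}|K_n(s,t)|\,G^{*n}(dt-s),\qquad\Phi(s)=\log\frac{\gamma(\rho(s))}{1-z}.$$
The function $\Phi$ is nonincreasing, with values in $[0,\log(N+1)]$. Lemma 4.1, applied to $\lambda=\rho(s+\cdot)$, says that $\mathcal K(s,(s,t])\le\Phi(s)-\Phi(t)$.

It follows that $\mathcal K1\le\Phi$, and that $\mathcal K(s,\{\Phi>y\})\le(\Phi(s)-y)^+$ for $y\ge0$. For $k\ge1$ we get
$$\int\mathcal K(s,dt)\,\Phi(t)^k\le\int_0^{\Phi(s)}ky^{k-1}(\Phi(s)-y)\,dy=\frac{\Phi(s)^{k+1}}{k+1}.$$
By induction, $\mathcal K^k1\le(\log(N+1))^k/k!$.

In (3.4) use $N!\le e\sqrt N\,N^Ne^{-N}$. Distribute $N^Ne^{-N}$ by giving a factor $N$ to each customer and a factor $e^{-NF(s,t)}$ to each stretch of time $(s,t]$. Summing over $n$, we obtain the following contributions.

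- The first arrival gives $\rho(\alpha)e^{-NF(\alpha)}d\alpha$, which has mass at most 1.
- The stretch $(\alpha,t_0]$ gives $\sum_{n_0}\mathbb E[N^{n_0-1}\eta_{n_0}e^{-NF(\alpha,t_0)}]$. This is at most 1, because the summands are the probabilities that a busy period started at $\alpha$ has $n_0$ services when arrivals are Poisson with rate $\rho$.
- The links give at most $z^{-N}\sup\mathcal K^k1\le e\sup\mathcal K^k1$, because $n_1+\dots+n_k\le N$.
- The stretch after $t_k$ gives a Poisson probability, which is at most 1.

Multiplying these bounds proves the theorem. ∎

## 5 The truncation error for general arrival profiles

We assume (A1) throughout this section. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $R$. Let $Y(t)=\int_0^tb$. For a link $(s,t)$ write
$$u=t-s,\qquad\bar b=\frac{Y(t)-Y(s)}{u},\qquad y=|\bar b|\sqrt u.$$
Define
$$\psi(u,\xi)=\frac1{\sqrt{1+u}}\Big(1+\frac{|\xi|}{\sqrt{1+u}}\Big)^{-3},\qquad\mathcal E(s,t)=|b(t)-\bar b|\ \psi\big(u,Y(t)-Y(s)\big).$$
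Since $b$ is bounded, $1+y\asymp1+|Y(t)-Y(s)|/\sqrt{1+u}$. In particular,
$$\mathcal E(s,t)\lesssim|b(t)-\bar b|\,u^{-1/2}(1+y)^{-3}.\tag{5.1}$$

### 5.1 Summing over the allocations

We first reduce Theorem 2.3 to a bound on iterated integrals of $\mathcal E$. Recall that $g_n$ is the density of $U_n$.

**Lemma 5.1.** *For $u>0$ and $n\ge1$, $\ (1+u/n)\,g_n(u)\lesssim\psi(u,u-n)$.*

*Proof.* By [5], $\sup g_n\le\sqrt{2/n}\,\sup g$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|U_n-n|^3\lesssim n^{3/2}$.

For $n\ge2$, split $U_n$ into two independent sums of at least $n/3$ terms each. If their total is $u$, one of them deviates from its mean by at least $|u-n|/2$. Apply Markov's inequality to that sum and the density bound to the other. This gives
$$g_n(u)\lesssim\frac{n}{(\sqrt n+|u-n|)^3},$$
which holds for $n=1$ by (A1).

This proves the lemma when $u/2\le n\le C(1+u)$, since then $n\asymp1+u$. When $n<u/2$, it gives $(1+u/n)g_n(u)\lesssim u^{-2}\lesssim\psi(u,u-n)$.

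Finally, $g_n(u)\le R\,\mathbb P(U_{n-1}\le u)\le Re^u(\mathbb Ee^{-V_1})^{n-1}$, and $\mathbb Ee^{-V_1}$ is bounded away from 1 because $g\le R$. For $n>C(1+u)$ with $C$ large, this is $\lesssim n^{-3}\lesssim\psi(u,u-n)$. ∎

**Lemma 5.2.** *Let $w_0=|b|+\rho\,(1+NF)^{-1/2}$ and $c=Y(t)-x-q$. Then*
$$\sum_n|P_k(n)|\le C^{k+1}\sup_{\alpha}\int_{\alpha<t_0<\dots<t_k}\big[(1+t_0-\alpha)^{-3/2}+\mathcal E(\alpha,t_0)\big]\prod_{l=1}^k\mathcal E(t_{l-1},t_l)\,dt_0\cdots dt_k,\tag{5.2}$$
$$\sum_i|Q_k(i,i+q)|\le C^{k+1}\int_{t_0<\dots<t_k<t}w_0(t_0)\prod_{l=1}^k\mathcal E(t_{l-1},t_l)\ \psi\big(t+x-t_k,Y(t_k)-c\big)\,dt_0\cdots dt_k.\tag{5.3}$$

*Proof.* Write the expectations in (2.2) and (2.3) as integrals over $t_0,\dots,t_k$. Use $N!\le e\sqrt N\,N^Ne^{-N}$, and distribute $N^Ne^{-N}$ as in Section 4.2. The time axis is cut into $k+3$ stretches. Each carries a factor that depends on its own number of customers.

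Let $a$ be the integral of $\rho$ over a stretch. Say that the factor $\varphi$ of that stretch has *size* $\Theta$ if
$$\sum_n|\varphi(n)|\lesssim\Theta\qquad\text{and}\qquad\sup_n|\varphi(n)|\lesssim\Theta\,(1+a)^{-1/2}.$$
With $u$ the length of the stretch, the factors and their sizes are as follows.

| Stretch | Factor | Size |
|---|---|---|
| $(-\infty,\alpha)$ in (2.2) | $e^{-a}\mathbf 1\{n=0\}$ | $e^{-a/2}$ |
| $(\alpha,t_0]$ in (2.2) | $[\mathrm{Poi}(n-1;a)-u(b(t_0)-\bar b)\mathrm{Poi}(n-2;a)]\,g_n(u)/n$ | $(1+u)^{-3/2}+\mathcal E(\alpha,t_0)$ |
| $(-\infty,t_0]$ in (2.3) | $\mathrm{Poi}(n;a)-\rho(t_0)\mathrm{Poi}(n-1;a)$ | $w_0(t_0)$ |
| $(t_{l-1},t_l]$ | $u(b(t_l)-\bar b)\,\mathrm{Poi}(n-1;a)\,g_n(u)/n$ | $\mathcal E(t_{l-1},t_l)$ |
| $(t_k,t]$ in (2.3) | $\mathrm{Poi}(n+q;a)\,g_n(u+x)$ | $\psi(u+x,Y(t_k)-c)$ |
| the final stretch | $\mathrm{Poi}(n;a)$ | $1$ |

To check the sizes, use the standard bound
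$$\mathrm{Poi}(n;a)\lesssim(1+a)^{-1/2}\exp\Big(-\frac{|n-a|}{C\sqrt{1+a}}\Big).$$
For any integer $j$ we have
$$\psi(u,u-n)\le\psi(u,u+j-a)\Big(1+\frac{|n+j-a|}{\sqrt{1+u}}\Big)^3.$$
So when $a\le Ru$, Lemma 5.1 shows that $(1+u/n)g_n(u)\mathrm{Poi}(n+j;a)$ has size $\psi(u,u+j-a)$. This gives the three rows that contain $g_n$. In the second row we also use $1/n\le(1+u/n)/(1+u)$.

For the third row, write the factor as
$$-b(t_0)\mathrm{Poi}(n;a)+\rho(t_0)\big[\mathrm{Poi}(n;a)-\mathrm{Poi}(n-1;a)\big].$$
For $a\ge1$ the bracket equals $\mathrm{Poi}(n;a)(a-n)/a$, which has size $(1+a)^{-1/2}$. For $a<1$ the same size is immediate.

Now fix the times. The values of $a$ add up to $N$, so one stretch has $a\ge N/(k+3)$. The total number of customers is fixed, so the count in that stretch is determined by the other counts. Use the supremum bound for that stretch and the sum bound for the others. This gains a factor $\sqrt{(k+3)/N}$, which cancels $\sqrt N$.

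For (2.2) it remains to note that $\int\rho(\alpha)e^{-NF(\alpha)/2}d\alpha\le2$. ∎

### 5.2 Treating piecewise monotone densities

*Proof of Theorem 2.3(i).* Put $\epsilon=N^{-1/2}$ and $\Psi(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|/\epsilon)$. Let $\omega=\omega(s,t)$ be the total variation of $\Psi\circ b$ on $[s,t]$. By (A2), its total variation $\Omega$ on $\mathbb R$ satisfies $\Omega\lesssim\log(N+1)$.

Let $\nu$ denote either $\epsilon+|b(s)|$ or $\epsilon+|b(t)|$. If $\xi$ lies between the infimum and supremum of $b$ on $[s,t]$, then $1/\Psi'(\xi)=\epsilon+|\xi|$ is within a factor $e^\omega$ of $\nu$. Hence
$$|b(t)-\bar b|\le\omega e^\omega\nu,\qquad\epsilon+|\bar b|\ge e^{-\omega}\nu.$$
Also $\epsilon\sqrt u\lesssim1+y$, because either $|\bar b|>1/2$ or $u\le2N$. By (5.1),
$$\mathcal E(s,t)\lesssim\omega e^{4\omega}\cdot\nu u^{-1/2}(1+\nu\sqrt u)^{-3}.$$
For fixed $\nu$, the factor after the dot integrates to 1 over $u>0$. Along $k$ consecutive links, the product of the factors $\omega e^{4\omega}$ is at most $e^{4\Omega}\Omega^k/k!$, by the arithmetic–geometric mean inequality.

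In (5.2), take $\nu$ at the left end of each link and integrate over $t_k,\dots,t_0$ in that order. The bracket contributes $\lesssim1+\Omega e^{4\Omega}$.

In (5.3), use $w_0\lesssim1$, take $\nu$ at the right end of each link, and integrate over $t_0,\dots,t_k$. The last integral is $\lesssim\sqrt N$, because $Y(t_k)-c\ge x+(t-t_k)/2$ once $t-t_k>2N$.

Both bounds have the required form. ∎

### 5.3 Removing the dependence on $N$

We first verify the examples announced in Section 2. The decomposition by real parts of zeros is standard in harmonic analysis; compare [7].

**Lemma 5.3.** *Suppose that $[0,\infty)$ is divided into finitely many intervals, on each of which $f$ or $\log f$ is a polynomial of degree at most $p$. Then (A3) holds with a constant depending only on $p$, the number of intervals and $\sup\rho$.*

*Proof.* On one such interval, let $\phi$ be the polynomial $\rho-1$ or $\log\rho$. The case of constant $\phi$ is trivial. Otherwise cut the interval at the real parts of the zeros of $\phi$. Bisect each bounded subinterval, and anchor each half at its outer end. Anchor an unbounded subinterval at its finite end.

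Every zero $\zeta$ then satisfies $|t-\zeta|\ge d(t)$. Hence $|s-\zeta|\le2|t-\zeta|$ when $d(s)\le d(t)$. It follows that $|\phi'(t)|\le p|\phi(t)|/d(t)$ and $|\phi(s)|\le2^p|\phi(t)|$.

When $\phi=\log\rho$, these bounds pass to $b=e^\phi-1$. Indeed $\phi$ is bounded above, so $|b|$ is comparable to $\min(|\phi|,1)$, and $e^\phi|\phi|$ is at most a constant times $\min(|\phi|,1)$. ∎

Assume (A3) from now on, and add $(-\infty,0)$ as a piece with anchor 0. On each piece $b$ either vanishes identically or has no zero, by Gronwall's inequality.

Let $[s,t]$ lie in one piece, and put $\delta=\max(d(s),d(t))$ and $M=\sup_{[s,t]}|b|$. On the half of $[s,t]$ farther from the anchor we have $\delta/2\le d\le\delta$, so (A3) gives $|b|\asymp M$ there. Therefore
$$|Y(t)-Y(s)|\asymp Mu,\qquad y\asymp M\sqrt u.\tag{5.4}$$

Define the *critical length* of a piece $I$ by
$$\ell=\sup\{d(t):t\in I,\ b(t)^2d(t)\le1\}.$$
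It is positive because $b$ is bounded. It is finite because, on an unbounded piece, $b\not\equiv0$ and (A3) keeps $|b|$ away from zero at infinity. Comparing with points where $d$ is close to $\ell$, the second inequality of (A3) gives
$$|b(t)|\lesssim\ell^{-1/2}\quad\text{if }d(t)\le\ell,\qquad|b(t)|\gtrsim\ell^{-1/2}\quad\text{if }d(t)>\ell.\tag{5.5}$$

On each piece $I$ define two weights and a measure:
$$v(t)=|b(t)|+\frac{\mathbf 1\{d(t)\le\ell\}}{(\ell\,d(t))^{1/4}},\qquad w(t)=v(t)+w_0(t)+(t-\inf I)^{-1/2},$$
$$\omega(dt)=\min\Big(\frac{d(t)}\ell,\frac\ell{d(t)}\Big)^{1/2}\frac{dt}{d(t)}.$$
Each piece has $\omega$-mass at most 4, and $v\gtrsim\ell^{-1/2}$ on the whole piece. Let $\chi$ be defined like $\psi$, with the exponent $-3$ replaced by $-3/2$.

**Lemma 5.4.** *Uniformly in $t,c\in\mathbb R$,*
$$\int_{\mathbb R}v(s)\,\chi(|t-s|,Y(s)-c)\,ds\lesssim1,\qquad\int_{-\infty}^tw(s)\,\chi(t-s,Y(s)-c)\,ds\lesssim1.$$

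*Proof.* For every part of the weights except $|b|$, the bound $\chi\le|t-s|^{-1/2}$ is enough.

- We have $d^{-1/4}|t-s|^{-1/2}\le d^{-3/4}+|t-s|^{-3/4}$. The integral of this over $\{d\le\ell\}$ is $\lesssim\ell^{1/4}$.
- The term $(s-\inf I)^{-1/2}$ contributes at most $\pi$ per piece.
- Since $t-s\ge NF(s,t)/R$, the substitution $a=NF(s)$ shows that $\rho(1+NF)^{-1/2}$ contributes at most $\pi\sqrt R$.

It remains to treat $|b|$ on the part of one piece that lies on one side of $t$. We may assume $b\not\equiv0$ there. Let $s_*$ be the endpoint of this part nearest to $t$. Put
$$h=|s-s_*|,\qquad\xi=|Y(s)-Y(s_*)|,\qquad\sigma=\sqrt{1+|t-s|}.$$
Since $d\xi=|b|\,dh$, the integral becomes $\int\sigma^{-1}(1+|\xi-c'|/\sigma)^{-3/2}d\xi$ for some $c'$.

By (5.4), $\xi/h$ is comparable to a nondecreasing function of $h$. So for two points with $\xi\le\xi'$,
$$1\le(\sigma'/\sigma)^2\le h'/h\lesssim\xi'/\xi.$$
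Thus $\sigma$ is comparable to a constant $\sigma_j$ on each block $2^j\le\xi<2^{j+1}$, and the numbers $\zeta_j=2^j/\sigma_j$ satisfy $\zeta_{j+i}\gtrsim2^{i/2}\zeta_j$ for $i\ge0$.

Every block contributes $\lesssim1$. On all but a bounded number of blocks we have $|\xi-c'|\ge2^{j-1}$, and such a block contributes $\lesssim\zeta_j(1+\zeta_j)^{-3/2}$. These terms have a bounded sum, because $\zeta_j$ grows geometrically. ∎

The next lemma is the source of the factorial decay.

**Lemma 5.5.** *If $s<t$ lie in the same piece, then*
$$\mathcal E(s,t)\lesssim\omega([s,t])^{1/2}\,v(t)\,\chi(u,Y(t)-Y(s)).$$
*If they lie in different pieces, then $\mathcal E(s,t)\lesssim w(t)\,\chi(u,Y(t)-Y(s))$. Moreover, $\int_s^\infty\mathcal E(s,t)\,dt\lesssim1$ for every $s$.*

*Proof.* For the first claim we must show that
$$|b(t)-\bar b|\lesssim\omega([s,t])^{1/2}\,v(t)\,(1+y)^{3/2}.\tag{5.6}$$
With $\delta$ and $M$ as in (5.4), we have $u\le\delta$ and
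$$|b(t)-\bar b|\lesssim\frac{Mu}\delta,\qquad\omega([s,t])\gtrsim\frac u\delta\min\Big(\frac\delta\ell,\frac\ell\delta\Big)^{1/2}.$$
The first of these is trivial if $u>\delta/2$, and otherwise follows from the bound on $b'$. The second comes from the half of $[s,t]$ farther from the anchor.

If $\delta\le\ell$, then (5.5) gives $M\lesssim\ell^{-1/2}\le v(t)(\delta/\ell)^{1/4}$, and (5.6) follows.

If $\delta>\ell$, then $M\gtrsim\ell^{-1/2}$, so $u/\ell\lesssim y^2$ by (5.4). Hence
$$\frac u\delta\le\Big(\frac u\delta\Big)^{1/2}\Big(\frac\ell\delta\Big)^{1/4}\Big(\frac u\ell\Big)^{1/4}\lesssim\omega([s,t])^{1/2}\,y^{1/2}.$$
When $u\le\delta/2$ we have $M\asymp|b(t)|$. When $u>\delta/2$ we have $M\asymp yu^{-1/2}\lesssim y\ell^{-1/2}\lesssim y\,v(t)$. In both cases $M\lesssim v(t)(1+y)$, which proves (5.6).

For the second claim, let $I$ be the piece containing $t$. Then $u\ge t-\inf I$, so
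$$|b(t)-\bar b|\le|b(t)|+yu^{-1/2}\le w(t)(1+y).$$

For the last claim, (5.1) gives
$$\mathcal E(s,t)\lesssim\big(|b(t)|u^{-1/2}+y/u\big)(1+y)^{-3}.$$
The first summand has a bounded integral, by Lemma 5.4 for $u\ge1$ and trivially for $u<1$. As a function of $u>0$, the quantity $y$ is locally Lipschitz and tends to 0 as $u\downarrow0$. Almost everywhere it satisfies
$$\frac y{2u}\le|b(t)|u^{-1/2}-\frac{dy}{du}.$$
Multiply by $(1+y)^{-3}$ and integrate from $u=0$. The last term contributes a nonpositive amount. So the integral of the second summand is at most twice that of the first. ∎

*Proof of Theorem 2.3(ii).* Let $\mathcal E^*(s,t)=\mathcal E(s,t)/\omega([s,t])^{1/2}$ when $s$ and $t$ lie in the same piece, and $\mathcal E^*=\mathcal E$ otherwise.

Among $k$ consecutive links, at most $R$ join different pieces. The other $j\ge k-R$ links cover disjoint intervals, so the product of their $\omega$-masses is at most $\omega(\mathbb R)^j/j!\le C^k/k!$. Thus, almost everywhere,
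$$\prod_{l=1}^k\mathcal E(t_{l-1},t_l)\le\frac{C^k}{\sqrt{k!}}\prod_{l=1}^k\mathcal E^*(t_{l-1},t_l).$$
Lemmas 5.4 and 5.5 give
$$\int_s^\infty\mathcal E^*(s,t)\,dt\lesssim1,\qquad\int_{-\infty}^tw(s)\,\mathcal E^*(s,t)\,ds\lesssim w(t).$$

In (5.2), apply the first inequality to $t_k,\dots,t_1$ in turn. The bracket has a bounded integral by Lemma 5.5.

In (5.3), use $w_0\le w$ and apply the second inequality to $t_0,\dots,t_{k-1}$ in turn. The remaining integral over $t_k$ is bounded by Lemma 5.4 at time $t+x$, since $\psi\le\chi$.

Both sums are therefore at most $C^{k+1}/\sqrt{k!}$. ∎

*Proof of Corollary 2.4.* We may assume $N:=\int\rho>0$, and we put $f=\rho/N$. The queue is the model of Section 2 with a Poisson number of customers of mean $N$. Hence
$$\mathbb P(W(t)=0)=\sum_{m\ge0}N^me^{-NF(t)}\pi_m(t).$$
Insert the iterated form of (3.7). The counts are now summed independently. The initial factors sum to $1-\rho(t_0)$, and the factors of a link sum to $J(t_{l-1},t_l)$. So the term of order $k$ is $p_k(t)$.

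By the table in Lemma 5.2, the same term with absolute values inside is at most
$$C^{k+1}\int_{t_0<\dots<t_{k-1}<t_k=t}w_0(t_0)\prod_{l=1}^k\mathcal E(t_{l-1},t_l)\,dt_0\cdots dt_{k-1},\qquad k\ge1.$$
For the last link use $\mathcal E(t_{k-1},t)\lesssim\psi(t-t_{k-1},Y(t_{k-1})-Y(t))$. What remains is the integral in (5.3) with $k-1$ links and $x=q=0$. Its estimate above did not use that $N$ is an integer. This gives the bound on $p_k$, and the resulting absolute convergence justifies the rearrangement. ∎
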